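\documentclass[12pt]{article}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\LE}{\mathrm{LE}}

\title{The Abelian and Borel distributions as extremes of the avalanche variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider stationary avalanches of the Eurich--Herrmann--Ernst model on a finite network in which every neuron sends and receives total weight $\alpha<1$, and no weight exceeds $\alpha/N$. We prove that the variance of the avalanche size is at least that of the Abelian distribution on $N$ neurons, with equality only for all-to-all coupling of $N$ neurons, and less than $\alpha/(1-\alpha)^3$. Both bounds are sharp. The lower bound extends to all positive integer moments, and the upper bound to a comparison with the Borel distribution, after centering, in the convex order.
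\end{abstract}

\section{Introduction}
Activity in cortical cultures comes in bursts, called neural avalanches, whose sizes are close to a power law \cite{BP}. Eurich, Herrmann and Ernst \cite{EHE} studied such bursts in a model of $N$ integrate-and-fire neurons, all coupled with the same weight $p=\alpha/N$, where $0<\alpha<1$. In the stationary state the avalanche size has the Abelian distribution
$$
P(Z_{N,p}=b)=\frac{1-Np}{1-(N-1)p}\binom{N-1}{b-1}p^{b-1}(1-bp)^{N-b-1}b^{b-2},\qquad 1\le b\le N.
$$
Its mean is computed in \cite{LH}. Das \cite{Das} found its variance and proved that $V(Z_{N,\alpha/N})\to\alpha/(1-\alpha)^3$. The limit is the variance of the Borel distribution, the law of the total size $B_\alpha$ of a Galton--Watson tree with Poisson($\alpha$) offspring; see \cite{LHD} for the branching limit.

These two variances describe one very special wiring. We ask what they say about all the others, and find that they are the two extremes. Let $Z_k$ be the size of an avalanche started at neuron $k$. If every neuron sends and receives total weight $\alpha$, and all weights lie in $[0,\alpha/N]$, then
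\begin{equation}\label{main}
V(Z_{N,\alpha/N})\ \le\ V(Z_k)\ <\ \frac{\alpha}{(1-\alpha)^3}.
\end{equation}
The network may have any finite size and need not be symmetric. Equality holds only when $k$ lies in a fully coupled block of $N$ neurons, and the Abelian distribution also minimizes every positive integer moment (Theorem \ref{lower}). For the upper bound it is enough that every neuron sends at most $\alpha$ and receives less than $1$. In that case
\begin{equation}\label{maincx}
E\,\phi(Z_k-EZ_k)\le E\,\phi(B_\alpha-EB_\alpha)\qquad\text{for every convex }\phi
\end{equation}
(Theorem \ref{upper}). Unlike the branching bound for percolation, this cannot come from stochastic domination. Indeed, for fixed $N\ge2$ we have $P(Z_{N,\alpha/N}=1)\to0$ as $\alpha\to1$, while $P(B_\alpha=1)=e^{-\alpha}$.

The closest earlier work is by Sch\"unemann, Ernst and Kesseb\"ohmer \cite{SEK}. They extended the model to arbitrary weights, found the mean avalanche size, and expressed the probability of each firing set through graph Laplacians. The model is a continuous Abelian sandpile \cite{Dhar,Gab}, and its avalanches correspond to spanning forests with two components, as sandpile waves do \cite{IKP}. On undirected graphs, Kassel, Kenyon and Wu \cite{KKW} computed the one- and two-point probabilities of such forests. These give the mean of $Z_k$. The variance involves the three-point probabilities, which they single out as much harder. Hutchcroft \cite{Hut} proved mean-field avalanche tails, up to constants, on high-dimensional graphs. Local limits built from Poisson Galton--Watson trees are known for spanning trees of almost regular graphs of high degree \cite{NP,Kusz}, and for massive forests on the complete graph \cite{DEM}. I know of no earlier form of \eqref{main} or \eqref{maincx}.

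Section 2 derives a formula for the variance on a general network. Section 3 develops the comparison lemmas. Section 4 proves the bounds, and also solves the extremal problem for regular graphs. Section 5 determines exactly which sequences of networks, with every neuron sending total weight $\alpha$, have Das's limit. The proofs of two essentially known lemmas are given in the Appendix.

\section{The variance on a general network}
A \emph{network} is a finite set $\Lambda$ of neurons with a matrix $W=(w_{ij})$ of nonnegative weights. The \emph{in-weight} of $i$ is $\sum_jw_{ij}$ and the \emph{out-weight} of $j$ is $\sum_iw_{ij}$. As in \cite{SEK}, \emph{all in-weights are assumed to be less than $1$}. We add a vertex $\partial$ and put $w_{i\partial}=1-\sum_{j\in\Lambda}w_{ij}$. The \emph{complete network} has $N$ neurons and $w_{ij}=p$ for all $i,j$, including $i=j$.

Neuron $i$ has a potential $u_i\in[0,1)$. An external input $\delta\in(0,\min_iw_{i\partial}]$ is given to one neuron. Whenever a potential $u_j$ is at least $1$, neuron $j$ fires: $u_j$ drops by $1$ and each $u_i$ grows by $w_{ij}$. No neuron can fire twice in one avalanche. The stationary state \cite{Gab,SEK} is the uniform distribution on
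$$
\mathcal D=\Big\{u\in[0,1)^\Lambda:\ \text{every nonempty }H\subseteq\Lambda\text{ contains an }i\text{ with }u_i\ge\sum_{j\in H}w_{ij}\Big\}.
$$

\begin{defn}\textbf{Avalanche size.}
Let $u$ be uniform on $\mathcal D$, give the input to $k$, and condition on $k$ firing. Then $Z_k$ is the number of neurons that fire.
\end{defn}

\begin{defn}\label{forest}\textbf{Random forest.}
Let $U$ and $R$ be disjoint finite sets, with weights $w_{ij}\ge0$ for $i\in U$, $j\in U\cup R$. A forest with roots $R$ is a map $F:U\to U\cup R$ without cycles or fixed points. Its weight is $\prod_{i\in U}w_{iF(i)}$. We assume that the total weight is positive, and choose $F$ with probability proportional to its weight. For $R'\subseteq R$, let $T(R')$ be the set of vertices, roots included, in the trees rooted in $R'$.
\end{defn}

For $S\subseteq\Lambda$, consider the random forest on $\Lambda\cup\{\partial\}$ with roots $S\cup\{\partial\}$, and put $Z_S=|T(S)|$. By the matrix-tree theorem the total weight of these forests is the principal minor $D(S)=\det(I-W)_{\Lambda\setminus S}$. The next lemma is a form of the burning correspondence \cite{Dhar,IKP,SEK}.

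\begin{lem}\label{burn}
$Z_k$ has the law of $Z_{\{k\}}$. On the complete network this is the law of $Z_{N,p}$.
\end{lem}

A \emph{walk} $\omega=(\omega_0,\dots,\omega_t)$ in $\Lambda$, with $t\ge0$, has weight $w(\omega)=\prod_{s=1}^tw_{\omega_s\omega_{s-1}}$. The total weight of all walks is finite. Let $\LE(\omega)$ be the path obtained by erasing loops in the order in which they appear; we also use this symbol for its vertex set. Let $\Omega_S$ be the set of walks that start in $S$ and have no later vertex in $S$, and write $\Omega_k=\Omega_{\{k\}}$. The following is a version of the identity behind Wilson's algorithm \cite{Wil,LL}.

\begin{lem}\label{path}
For nonempty $S\subseteq\Lambda$ and every function $f$,
$$
E\big(Z_Sf(Z_S)\big)=\sum_{\omega\in\Omega_S}w(\omega)\,Ef\big(Z_{S\cup\LE(\omega)}\big).
$$
\end{lem}

Both lemmas are proved in the Appendix. Let $m_v(S)$ be the total weight of the walks in $\Omega_S$ that start at $v$, and let $m(S)=\sum_{v\in S}m_v(S)$. With $k$ fixed, let $h(v)$ be the total weight of the walks in $\Omega_k$ that end at $v$. Thus $h(k)=1$.

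\begin{thm}\label{formula}
On every network, $EZ_S=m(S)$ and
\begin{equation}\label{var}
V(Z_k)=\sum_{\omega\in\Omega_k}w(\omega)\,\Phi(\LE(\omega)),
\end{equation}
where, for $S\ni k$,
\begin{equation}\label{Phi}
\Phi(S)=m(S)-m(\{k\})=\sum_{v\in S\setminus\{k\}}(1-h(v))\,m_v(S).
\end{equation}
\end{thm}
\begin{proof}
Lemma \ref{path} with $f=1$ gives the mean. With $f(z)=z$ it gives
\begin{equation}\label{second}
E(Z_k^2)=\sum_{\omega\in\Omega_k}w(\omega)\,m(\LE(\omega)).
\end{equation}
Subtracting $(EZ_k)^2=\sum_{\omega\in\Omega_k}w(\omega)m(\{k\})$ yields \eqref{var}. Splitting a walk in $\Omega_k$ at its last visit to $S$ shows that $m(\{k\})=\sum_{v\in S}h(v)m_v(S)$, which is the second equality in \eqref{Phi}.
\end{proof}

\section{Random forests and the convex order}
We first collect standard facts \cite{SS}. For integrable variables, $X\cx Y$ means that $E\phi(X)\le E\phi(Y)$ for all convex $\phi:\mathbb R\to\mathbb R$. Equivalently, $EX=EY$ and $E(X-t)_+\le E(Y-t)_+$ for all $t$. This order is preserved by mixtures and by sums of independent variables, and $\mathrm{Bernoulli}(x)\cx\mathrm{Poisson}(x)$. Moreover, if $X',Y'$ are independent copies of $X,Y$, then
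\begin{equation}\label{nqd}
P(X>s,Y>t)\le P(X>s)P(Y>t)\ \text{ for all }s,t\quad\Longrightarrow\quad X+Y\cx X'+Y'.
\end{equation}
This follows from $E(X+Y-t)_+=\int P(X>s,\,Y>t-s)\,ds$; compare \cite{Shao}.

We also use Wilson's cycle popping theorem \cite{Wil}. In the setting of Definition \ref{forest}, give each $i\in U$ an infinite stack of independent arrows, each pointing to $j$ with probability proportional to $w_{ij}$. While the top arrows contain a cycle, remove the arrows of some such cycle. Almost surely this process stops, its outcome does not depend on the choices made, and the final top arrows form the random forest.

The first lemma is a familiar kind of monotonicity in the set of roots; compare \cite{AG,Hut}.

\begin{lem}\label{mono}
Let $i\in U$, and let $T^i$ refer to the random forest with roots $R\cup\{i\}$. The two forests can be coupled so that, for all $R'\subseteq R$,
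$$
T^i(R')\subseteq T(R')\subseteq T^i(R'\cup\{i\}).
$$
\end{lem}
\begin{proof}
First remove only cycles that avoid $i$. This produces the forest with roots $R\cup\{i\}$. Then remove the remaining cycles. Once the top arrows lead from a vertex to $R$, no arrow on that path is ever removed. This gives the first inclusion. The second is the first for $R\setminus R'$, after taking complements.
\end{proof}

We now prove the three lemmas on which the bounds rest. The first uses induction on edges, in the manner of Feder and Mihail \cite{FM}. It requires no symmetry of the weights, because we only condition on edges that end at a root.

\begin{lem}\label{neg}
Let $R_1,R_2\subseteq R$ be disjoint and let $f,g$ be increasing functions of sets. Then
$$\mathrm{Cov}\big(f(T(R_1)),\,g(T(R_2))\big)\le0.$$
\end{lem}
\begin{proof}
We use induction on the number of positive weights. If $w_{ia}=0$ for all $i\in U$ and $a\in R_1$, then $T(R_1)=R_1$ is constant. Otherwise choose such a pair with $w_{ia}>0$, and let $\mathcal E=\{F(i)=a\}$. This event has positive probability.

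Given $\mathcal E$, the pair $(T(R_1),T(R_2))$ has the law of $(T^i(R_1\cup\{i\}),T^i(R_2))$. Given $\mathcal E^c$, if this has positive probability, we have the random forest with $w_{ia}$ replaced by $0$. By induction both conditional covariances are nonpositive.

It remains to consider the covariance of the two conditional means. By Lemma \ref{mono},
$$
E\big(f(T(R_1))\mid\mathcal E\big)\ge Ef(T(R_1)),\qquad E\big(g(T(R_2))\mid\mathcal E\big)\le Eg(T(R_2)).
$$
So one conditional mean is an increasing function of the indicator of $\mathcal E$, and the other is a decreasing function of it. Their covariance is nonpositive as well.
\end{proof}

\begin{defn}\label{branch}\textbf{Branching process of a network.}
The walks from $k$ form a tree, in which the children of a walk are its extensions by one step. Keep each edge of this tree independently, with probability $w_{ij}$ if the added step goes from $j$ to $i$. A walk is \emph{alive} if kept edges join it to the trivial walk. Let $Y_k$ be the number of alive walks in $\Omega_k$.
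\end{defn}

\begin{lem}\label{dom}
On every network, $Z_k\cx Y_k$.
\end{lem}
\begin{proof}
We use induction on $|\Lambda|$. For one neuron both variables equal $1$. Let $U=\Lambda\setminus\{k\}$. For $i\in U$, let $Z_i^U$ and $Y_i^U$ refer to the network obtained by restricting $W$ to $U$. In that network, let $B_i^U$ be the number of all alive walks from $i$, and let $G_i$ be the total weight of the walks from $i$ to $i$. Then
\begin{equation}\label{Ysum}
Y_k=1+\sum_{i\in U}\xi_iB_i^U,\qquad \xi_i\sim\mathrm{Bernoulli}(w_{ik}),
\end{equation}
where all variables on the right are independent.

In the forest with roots $k$ and $\partial$, split $k$ into roots $a_i$, $i\in U$, where only $i$ can point to $a_i$, with weight $w_{ik}$. Then $Z_k$ has the law of $1+\sum_iQ_i$, where $Q_i=|T(\{a_i\})|-1$. Order $U$ arbitrarily. By Lemma \ref{neg}, the hypothesis of \eqref{nqd} holds for $Q_i$ and $\sum_{j>i}Q_j$. Applying \eqref{nqd} repeatedly gives
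\begin{equation}\label{Zsum}
Z_k\cx1+\sum_{i\in U}Q_i',
\end{equation}
with independent copies $Q_i'$. By \eqref{Ysum} and \eqref{Zsum}, it suffices to show $Q_i\cx\xi_iB_i^U$.

By Cramer's rule,
$$P(F(i)=a_i)=w_{ik}\frac{D(\{k,i\})}{D(\{k\})}=w_{ik}G_i.$$
Off this event $Q_i=0$. On it, regard $i$ as a root and merge all the other roots. A neuron $j\in U\setminus\{i\}$ points to the merged root with weight $w_{jk}+w_{j\partial}=1-\sum_{l\in U}w_{jl}$. So the conditional law of $Q_i$ is that of $Z_i^U$.

Thus $i$ is triggered $G_i$ times more often than in the branching process. The returns of the branching process to $i$ compensate for this. Group the walks counted by $B_i^U$ according to their initial segment $\sigma$ up to the last visit to $i$. This gives
$$B_i^U=\sum_\sigma \mathbf 1\{\sigma\text{ is alive}\}\,Y_\sigma,$$
where $\sigma$ runs over the walks from $i$ to $i$ in $U$, and $Y_\sigma$ is a copy of $Y_i^U$ independent of the indicator beside it. For $t\ge0$ the function $x\mapsto(x-t)_+$ is superadditive on $[0,\infty)$. Hence $E(B_i^U-t)_+\ge G_iE(Y_i^U-t)_+$. With the inductive hypothesis,
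$$
E(Q_i-t)_+=w_{ik}G_i\,E(Z_i^U-t)_+\le w_{ik}G_i\,E(Y_i^U-t)_+\le E(\xi_iB_i^U-t)_+ .
$$
For $t=0$ equality holds throughout. As the variables are nonnegative, $Q_i\cx\xi_iB_i^U$.
\end{proof}

When all out-weights equal $\alpha$, let $(X_t)$ be the Markov chain that moves from $j$ to $i$ with probability $w_{ij}/\alpha$. A walk of length $t$ then has weight $\alpha^t$ times its probability. For the chain started in $S$, put
$$
L_t=\begin{cases}|S\cup\LE(X_0,\dots,X_t)|&\text{if }X_1,\dots,X_t\notin S,\\ 0&\text{otherwise.}\end{cases}
$$

\begin{lem}\label{length}
Suppose that all out-weights equal $\alpha$, all weights are at most $\alpha/N$, and $|S|=s\le N$. Let $L_t^*$ be the same process for a set of size $s$ in the complete network on $N$ neurons. Then $L_t$ stochastically dominates $L_t^*$ for every $t$.
\end{lem}
\begin{proof}
Let $J$ be uniform on $\{1,\dots,N\}$. Put $\Psi(l,J)=0$ if $l=0$ or $J\le s$, and $\Psi(l,J)=\min(J,l+1)$ otherwise.

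Suppose $L_t=l>0$. Number the elements of $S$ from $1$ to $s$, and the other vertices of the loop erasure from $s+1$ to $l$, in their order along the path. A step to vertex number $j$ gives $L_{t+1}=0$ if $j\le s$, and $L_{t+1}=j$ if $j>s$. Any other step gives $L_{t+1}=l+1$. Each vertex is chosen with probability at most $1/N$. Therefore, given the past, $L_{t+1}$ stochastically dominates $\Psi(L_t,J)$, and on the complete network the two have the same law. Since $\Psi$ is increasing in $l$ and $L_0=L_0^*=s$, the claim follows by induction.
\end{proof}

\section{Extremal behavior of the variance}
From now on $0<\alpha<1$ and $M=1/(1-\alpha)$. Thus $EB_\alpha=M$ and $V(B_\alpha)=M^2(M-1)=\alpha/(1-\alpha)^3$.

\begin{thm}\label{lower}
Let $N\ge1$ be an integer. Suppose that all out-weights equal $\alpha$ and all weights are at most $p=\alpha/N$.
\begin{enumerate}
\item[(a)] $E(Z_k^r)\ge E(Z_{N,p}^r)$ for every neuron $k$ and every integer $r\ge1$.
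\item[(b)] If all in-weights also equal $\alpha$, then $V(Z_k)\ge V(Z_{N,p})$. Equality holds if and only if $k$ belongs to a set $C$ of $N$ neurons with $w_{ij}=p$ for all $i,j\in C$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) For $1\le s\le N$, let $\mu_r(s)$ be the value of $E(Z_S^r)$ on the complete network when $|S|=s$. Put $\mu_r(0)=0$, and $\mu_r(s)=N^r$ for $s>N$. By Lemma \ref{mono}, $\mu_r$ is increasing. We show by induction on $r$ that $E(Z_S^r)\ge\mu_r(|S|)$ for all nonempty $S\subseteq\Lambda$. This is clear if $r=0$ or $|S|>N$. For $|S|=s\le N$, Lemma \ref{path}, the inductive hypothesis and Lemma \ref{length} give
$$
E(Z_S^{r+1})\ge\sum_{v\in S}\sum_{t\ge0}\alpha^tE\big(\mu_r(L_t)\mid X_0=v\big)\ge s\sum_{t\ge0}\alpha^tE\mu_r(L_t^*)=\mu_{r+1}(s).
$$
The last equality is Lemma \ref{path} on the complete network. Now take $S=\{k\}$.

(b) We bound the two factors in \eqref{Phi}. For $v\ne k$ we have $h(v)=w_{vk}+\sum_{j\ne k}w_{vj}h(j)$. If $v$ maximizes $h$ on $\Lambda\setminus\{k\}$, this gives $h(v)\le w_{vk}+(\alpha-w_{vk})h(v)$. Hence
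$$
\max_{j\ne k}h(j)\le\frac{w_{vk}}{1-\alpha+w_{vk}}\le\frac p{1-\alpha+p}.
$$
If $|S|=l$, every neuron sends weight at least $\alpha-p\min(l,N)$ outside $S$. Summing a geometric series,
$$
m_v(S)\ge\frac1{1-\alpha+p\min(l,N)}.
$$
So $\Phi(S)\ge g(|S|)$, where $g(0)=0$ and
$$
g(l)=\frac{1-\alpha}{1-\alpha+p}\cdot\frac{l-1}{1-\alpha+p\min(l,N)},\qquad l\ge1.
$$
On the complete network all these bounds are equalities. The function $g$ is increasing, so \eqref{var} and Lemma \ref{length} with $S=\{k\}$ give
$$
V(Z_k)\ge\sum_{t\ge0}\alpha^tEg(L_t)\ge\sum_{t\ge0}\alpha^tEg(L_t^*)=V(Z_{N,p}).
$$

Suppose equality holds. For $t\ge1$, both $L_t$ and $L_t^*$ lie in $\{0,2,3,\dots\}$, where $g$ is strictly increasing. So they have the same law, and $P(L_t\ne0)=(1-1/N)^t$. A step from $j$ returns to $k$ with probability $w_{kj}/\alpha\le1/N$. It follows that $w_{kj}=p$ for every $j$ in the set $C$ of neurons that the chain can reach from $k$, including $k$ itself. The in-weight of $k$ is $Np$, so $|C|\le N$. Each $j\in C$ sends its whole out-weight $Np$ into $C$, in portions of at most $p$. Hence $|C|=N$ and all weights within $C$ equal $p$.

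Conversely, no walk of positive weight leaves such a set $C$, so \eqref{var} has the same value as on the complete network.
\end{proof}

\begin{thm}\label{upper}
Suppose that all out-weights are at most $\alpha$. Then, for every neuron $k$, we have $EZ_k\le M$ and
$$
Z_k-EZ_k\cx B_\alpha-EB_\alpha.
$$
Moreover,
\begin{equation}\label{gap}
V(Z_k)\le\frac\alpha{(1-\alpha)^3}-\frac{\rho_k}{(1-\alpha)^2},\qquad\text{where}\quad\rho_k=\sum_{i,j}w_{ij}^2\,\big((I-W)^{-1}\big)_{jk}.
\end{equation}
Every mixture of the laws of the $Z_k$ has variance strictly less than $\alpha/(1-\alpha)^3$.
\end{thm}
\begin{proof}
Enlarge the branching process of Definition \ref{branch} by a new type $*$. Put $w_{*j}=\alpha-\sum_{i\in\Lambda}w_{ij}$ and $w_{j*}=0$ for $j\in\Lambda$, and $w_{**}=\alpha$. All out-weights now equal $\alpha$; in-weights play no role in that definition. Let $B$ count all alive walks from $k$. Then $EB=M$ and $B=Y_k+B'$, where $B'\ge0$ counts the alive walks that return to $k$ or visit $*$. In particular $EZ_k=EY_k\le M$.

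Both $Y_k$ and $B'$ are increasing functions of the independent edge variables. Let $A=\{Y_k-EY_k>t\}$. Harris's inequality gives $E((B'-EB')\mathbf 1_A)\ge0$, and so
$$
E(B-M-t)_+\ge E\big((B-M-t)\mathbf 1_A\big)\ge E(Y_k-EY_k-t)_+ .
$$
Together with Lemma \ref{dom}, this shows $Z_k-EZ_k\cx B-M$.

Next we check that $B\cx B_\alpha$. Let $B_j^{(n)}$ count the alive walks from $j$ of length at most $n$, and let $\beta^{(n)}$ count generations $0,\dots,n$ of the Poisson tree. Both equal $1$ for $n=0$. If $B_i^{(n)}\cx\beta^{(n)}$ for all $i$, then
$$B_j^{(n+1)}\cx1+\beta_1+\dots+\beta_\nu,$$
where the $\beta_l$ are independent copies of $\beta^{(n)}$, and $\nu$ is an independent copy of the number of children of $j$. As a sum of independent Bernoulli variables with total mean $\alpha$, it satisfies $\nu\cx\mathrm{Poisson}(\alpha)$. The sequence $l\mapsto E(1+\beta_1+\dots+\beta_l-t)_+$ is convex, since the $\beta_l$ are nonnegative. Hence $B_j^{(n+1)}\cx\beta^{(n+1)}$. Monotone convergence gives $B\cx B_\alpha$, which proves the convex comparison.

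For the variance, reveal the edges of the tree $\Omega_k$ one at a time, in breadth-first order. For a nontrivial walk $\omega$, let $x(\omega)$ be the weight of its last step. Let $y(\omega)\le M$ be the expected number of alive walks in $\Omega_k$ that begin with $\omega$, given that $\omega$ is alive. If the parent of $\omega$ is alive, revealing the state $\xi$ of the last edge of $\omega$ changes the conditional mean of $Y_k$ by $(\xi-x(\omega))y(\omega)$. Otherwise it changes nothing. Martingale increments are orthogonal, so
\begin{equation}\label{mart}
V(Z_k)\le V(Y_k)=\sum_\omega w(\omega)(1-x(\omega))\,y(\omega)^2\le M^2\sum_\omega w(\omega)(1-x(\omega)),
\end{equation}
where the sums run over nontrivial $\omega\in\Omega_k$. Extend the last sum to all nontrivial walks from $k$ in $\Lambda$. For these, $\sum w(\omega)\le M-1$ and $\sum w(\omega)x(\omega)=\rho_k$. This proves \eqref{gap}.

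Finally, put $m=EZ_k\in[1,M]$. By \eqref{mart},
$$
E\big((Z_k-M)^2\big)\le M^2(m-1)+(M-m)^2\le M^2(M-1).
$$
The first inequality is strict if $m>1$ and the second if $m<M$. This bound passes to mixtures, and a variance is at most the mean square distance from $M$.
\end{proof}

By Das's limit theorem, the complete networks on $n\ge N$ neurons with weights $\alpha/n$ approach the upper bound in \eqref{main}. So both sides of \eqref{main} are sharp. For undirected graphs of a fixed degree the supremum is smaller, and we can identify it too.

\begin{thm}\label{regular}
Take a finite simple $d$-regular graph, $d\ge2$. Let $w_{ij}=q\in(0,1/d)$ for adjacent $i,j$, and $w_{ij}=0$ otherwise. Let $\lambda$ be the smaller root of $\lambda=q+(d-1)q\lambda^2$. Then
$$
V\big(Z_{d+1,\,q/(1+q)}\big)\le V(Z_k)\le\frac{d\lambda(1-\lambda)}{(1-(d-1)\lambda)^3}.
$$
Equality holds on the left if and only if the component of $k$ is the complete graph on $d+1$ vertices. For fixed $d$ and $q$, the right side is the limit of $V(Z_k)$ as the girth tends to infinity.
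\end{thm}
\begin{proof}
Replacing $W$ by $(W+qI)/(1+q)$ divides every weight that a forest can use, including $w_{i\partial}$, by $1+q$. So it does not change the law of $Z_k$. The lower bound and its equality case follow from Theorem \ref{lower}(b) with $N=d+1$ and $p=q/(1+q)$.

For the upper bound, let a tilde denote the corresponding sums over walks on the infinite $d$-regular tree. Reversing walks shows that $h(v)$ is the probability that simple random walk from $v$, killed with probability $1-dq$ at each step, reaches $k$. On the tree, a first-step decomposition gives $\tilde h(v)=\lambda^l$ at distance $l$ from $k$. The walks that leave a vertex through a given edge and never return therefore have total weight
$$\theta=\sum_{l\ge1}(d-1)^{l-1}\lambda^l=\frac{\lambda}{1-(d-1)\lambda}.$$
The series converges because $dq<1$. A path $\gamma$ with $l$ edges in the tree has $(d-2)l+d$ boundary edges, so $\tilde m(\gamma)=l+1+((d-2)l+d)\theta$. If it starts at $k$, then
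$$\tilde\Phi(\gamma)=al,\qquad a=1+(d-2)\theta=\frac{1-\lambda}{1-(d-1)\lambda}.$$

Now lift a self-avoiding path $\gamma$ from $k$ in the graph, with $l$ edges, to the covering tree. If a lifted walk reaches the chosen lift of $k$, then the walk reaches $k$. If a walk avoids $\gamma$ after its start, then its lift avoids the lifted path. So $h\ge\tilde h$ and $m_v\le\tilde m_v$ along the path, and \eqref{Phi} gives $\Phi(\gamma)\le al$.

Let $\ell_t$ be the number of edges in the loop erasure of simple random walk from $k$, set to $0$ forever once the walk returns to $k$. Then $\ell_1=1$. From a positive value, $\ell_t$ decreases with probability at least $1/d$ and never increases by more than $1$. On the tree it moves by $-1$ with probability $1/d$ and by $+1$ otherwise. The latter transition rule is monotone, so $E\ell_t\le E\tilde\ell_t$. By \eqref{var},
$$
V(Z_k)\le a\sum_{t\ge1}(dq)^tE\tilde\ell_t=a\sum_{l\ge1}l\,d(d-1)^{l-1}\lambda^l=\frac{d\lambda(1-\lambda)}{(1-(d-1)\lambda)^3}.
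$$
This is the value of \eqref{var} on the tree. For any $n$, the terms of \eqref{var} and of $m(\cdot)$ that involve only walks of length at most $n$ agree with those on the tree once the girth is large. The remaining terms are $O(n(dq)^n)$, uniformly in the graph. This proves the last assertion.
\end{proof}

\section{Asymptotic behavior of the variance}
We now determine which networks share the limit found in \cite{Das}. The complete network has $\rho_k=\alpha^2/(N(1-\alpha))$, so that limit theorem is a special case. The implication from (ii) to (iii) is in the spirit of the local limits in \cite{NP,Kusz,DEM}.

\begin{thm}\label{limit}
Fix $\alpha\in(0,1)$. Take a sequence of networks with all out-weights equal to $\alpha$, and a neuron $k$ in each. The following are equivalent:
\begin{enumerate}
\item[(i)] $V(Z_k)\to\alpha/(1-\alpha)^3$;
\item[(ii)] $\rho_k\to0$;
\item[(iii)] $Z_k\to B_\alpha$ in distribution.
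\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{gap}, (i) implies (ii).

Assume (ii), and start the chain $(X_t)$ at $k$. Since $\rho_k=\sum_t\alpha^tE\sum_iw_{iX_t}^2$, we have
$$\epsilon_t:=\alpha^{-1}E\max_iw_{iX_t}\to0\qquad\text{for every fixed }t.$$
Run the chain for $s$ steps, and then run a conditionally independent branch of $t$ steps from $X_r$, where $0\le r\le s$. Let $\pi_{s,r,t}$ be the probability that $s+t+1$ distinct neurons are visited. Every step starts from a neuron distributed as $X_j$ for some $j\le s+t$. It lands on an earlier neuron with probability at most $(s+t)\epsilon_j$. Hence $\pi_{s,r,t}\to1$. By Theorem \ref{formula} and \eqref{second},
$$
M\ge EZ_k\ge\sum_{s\ge0}\alpha^s\pi_{s,0,0},\qquad E(Z_k^2)\ge\sum_{s,t\ge0}\sum_{r=0}^s\alpha^{s+t}\pi_{s,r,t}.
$$
Fatou's lemma gives $EZ_k\to M$ and $\liminf E(Z_k^2)\ge M^3$. With \eqref{gap}, this proves (i).

Still assuming (ii), let $f$ satisfy $|f''|\le c$. Both functions $cx^2/2\pm f(x)$ are convex, so Theorem \ref{upper} gives
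$$
\big|Ef(Z_k-EZ_k)-Ef(B_\alpha-M)\big|\le\frac c2\big(V(B_\alpha)-V(Z_k)\big)\to0.
$$
Taking sines and cosines for $f$, and using $EZ_k\to M$, we obtain (iii).

Finally, Theorem \ref{upper} bounds $E(Z_k^4)$ uniformly. So (iii) implies convergence of the first two moments, which gives (i).
\end{proof}

\section{Remarks}
Theorem \ref{lower}(b), applied to the complete network on $N+1$ neurons with weights $\alpha/(N+1)$, shows that $V(Z_{N,\alpha/N})$ increases strictly with $N$.

Das suggested using the variance to infer parameters from data. Theorem \ref{upper} gives a form of this that needs no knowledge of the wiring or of which neurons are driven. If the stationary avalanche size has variance $v>0$, then some neuron has out-weight greater than the root $\alpha\in(0,1)$ of $\alpha/(1-\alpha)^3=v$.

The convex comparison also controls the cutoff of the power law. For $z=(\alpha e^{1-\alpha})^{-1}>1$, the formula $P(B_\alpha=b)=e^{-\alpha b}(\alpha b)^{b-1}/b!$ gives $Ez^{B_\alpha}=1/\alpha$. So every network with out-weights at most $\alpha$ satisfies $Ez^{Z_k}\le1/\alpha$, and
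$$P(Z_k\ge b)\le\alpha^{-1}(\alpha e^{1-\alpha})^b.$$
No wiring can therefore move the exponential cutoff beyond the order $(1-\alpha)^{-2}$.

The lower bound is proved here only for the moments and the variance. I do not know whether $Z_{N,p}-EZ_{N,p}\cx Z_k-EZ_k$ under the hypotheses of Theorem \ref{lower}(b).

\begin{appendices}
\section{Methods}
\begin{proof}[Proof of Lemma \ref{burn}]
For $U\subseteq\Lambda$ and $x\in[0,\infty)^U$, let $\mathcal P(U,x)$ be the set of $\eta\in(0,\infty)^U$ such that every nonempty $H\subseteq U$ contains an $i$ with
$$\eta_i\le x_i+\sum_{j\in U\setminus H}w_{ij}.$$
Let $\tau(U,x)$ be the total weight of the forests on $U$ with one extra root, to which $i$ points with weight $x_i$. We claim that $\mathcal P(U,x)$ has volume $\tau(U,x)$.

Let $U_1=\{i:\eta_i\le x_i\}$, and let $U_{t+1}$ consist of the remaining $i$ with $\eta_i\le x_i+\sum_{j\in U_1\cup\dots\cup U_t}w_{ij}$. These layers exhaust $U$ exactly when $\eta\in\mathcal P(U,x)$. The vectors with prescribed layers form a box. Its sides have length $x_i$ for $i\in U_1$, and $\sum_{j\in U_t}w_{ij}$ for $i\in U_{t+1}$. So its volume is the total weight of the forests in which $U_t$ is the set of vertices at distance $t$ from the root. Summing over the layers proves the claim.

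Put $\eta_i=1-u_i$. Then $u\in\mathcal D$ means $\eta\in\mathcal P(\Lambda,w_{\cdot\partial})$. The neurons that fire are exactly those of a given set $A\ni k$ if and only if
$$
\eta_k\le\delta,\qquad\eta|_{A\setminus\{k\}}\in\mathcal P(A\setminus\{k\},w_{\cdot k}),\qquad\eta_i':=\eta_i-\sum_{j\in A}w_{ij}>0\quad(i\notin A).
$$
In this case the condition defining $\mathcal D$ holds automatically for every $H$ that meets $A$: take the first member of $H$ to fire, and use $\delta\le w_{k\partial}$. The conditions for the other sets $H$ say that $\eta'\in\mathcal P(\Lambda\setminus A,w_{\cdot\partial})$. Hence the states in $\mathcal D$ with firing set $A$ have volume
$$\delta\;\tau(A\setminus\{k\},w_{\cdot k})\;\tau(\Lambda\setminus A,w_{\cdot\partial}).$$
This is $\delta$ times the weight of the forests with roots $k,\partial$ and $T(\{k\})=A$, which proves the first assertion.

On the complete network with $|A|=b$, Cayley's formula and the matrix-tree theorem give $b^{b-2}p^{b-1}$ and $(1-Np)(1-bp)^{N-b-1}$ for the two factors $\tau$. There are $\binom{N-1}{b-1}$ such sets $A$, and $D(\{k\})=1-(N-1)p$. This is the Abelian distribution.
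\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
Each vertex of $T(S)$ is the endpoint of a unique self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_l)\in\Omega_S$ with $F(\gamma_t)=\gamma_{t-1}$ for $1\le t\le l$. A given path occurs with probability $w(\gamma)D(S\cup\gamma)/D(S)$. Given that it occurs, the remaining arrows form the random forest with roots $S\cup\gamma\cup\{\partial\}$. Therefore
$$
E\big(Z_Sf(Z_S)\big)=\sum_\gamma w(\gamma)\frac{D(S\cup\gamma)}{D(S)}\,Ef(Z_{S\cup\gamma}).
$$
Put $S_t=S\cup\{\gamma_1,\dots,\gamma_t\}$. A walk in $\Omega_S$ with loop erasure $\gamma$ arises in exactly one way by inserting, at each $\gamma_t$ with $t\ge1$, a possibly trivial closed walk that avoids $S_{t-1}$. By Cramer's rule these closed walks have total weight $D(S_t)/D(S_{t-1})$. The product over $t$ telescopes. So the walks in $\Omega_S$ with loop erasure $\gamma$ have total weight $w(\gamma)D(S\cup\gamma)/D(S)$, as required.
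\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{AG} L. Avena and A. Gaudilli\`ere. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723.
\bibitem{BP} J. Beggs and D. Plenz. Neuronal avalanches in neocortical circuits. \emph{J. Neurosci.} 23:11167--11177, 2003.
\bibitem{DEM} M. D'Achille, N. Enriquez and P. Melotti. Local limit of massive spanning forests on the complete graph. arXiv:2403.11740.
\bibitem{Das} A. Das. An analytic derivation of the variance for the Abelian distribution. arXiv:1602.04887.
\bibitem{Dhar} D. Dhar. Self-organized critical state of sandpile automaton models. \emph{Phys. Rev. Lett.} 64:1613--1616, 1990.
\bibitem{EHE} C. W. Eurich, J. M. Herrmann and U. A. Ernst. Finite-size effects of avalanche dynamics. \emph{Phys. Rev. E} 66:066137, 2002.
\bibitem{FM} T. Feder and M. Mihail. Balanced matroids. \emph{Proc. 24th ACM STOC}, 26--38, 1992.
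\bibitem{Gab} A. Gabrielov. Abelian avalanches and Tutte polynomials. \emph{Physica A} 195:253--274, 1993.
\bibitem{Hut} T. Hutchcroft. Universality of high-dimensional spanning forests and sandpiles. arXiv:1804.04120.
\bibitem{IKP} E. V. Ivashkevich, D. V. Ktitarev and V. B. Priezzhev. Waves of topplings in an Abelian sandpile. \emph{Physica A} 209:347--360, 1994.
\bibitem{KKW} A. Kassel, R. Kenyon and W. Wu. Random two-component spanning forests. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 2015. arXiv:1203.4858.
\bibitem{Kusz} \'A. K\'usz. The local limit of weighted spanning trees on balanced networks. arXiv:2512.25001.
\bibitem{LL} G. F. Lawler and V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{LH} A. Levina and J. M. Herrmann. The Abelian distribution. \emph{Stoch. Dyn.} 14, 2014. arXiv:1704.08496.
\bibitem{LHD} A. Levina, J. M. Herrmann and M. Denker. Critical branching processes in neural networks. \emph{PAMM} 7(1):1030701--1030702, 2008.
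\bibitem{NP} A. Nachmias and Y. Peres. The local limit of uniform spanning trees. arXiv:2011.08833.
\bibitem{SEK} M. Sch\"unemann, U. Ernst and M. Kesseb\"ohmer. A rigorous stochastic theory for spike pattern formation in recurrent neural networks with arbitrary connection topologies. arXiv:2202.02520.
\bibitem{SS} M. Shaked and J. G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{Shao} Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} 13:343--356, 2000.
\bibitem{Wil} D. B. Wilson. Generating random spanning trees more quickly than the cover time. \emph{Proc. 28th ACM STOC}, 296--303, 1996.
\end{thebibliography}
\end{document}
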